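# The effect of the loss function on the efficiency of model specification tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Lee [*Ann. Statist.* **41** (2013) 1166–1203] test a regression model by applying a decision maker's loss function to smoothed residuals. For the bandwidths they study, all admissible losses are equally efficient, and all improve on the generalized likelihood ratio (GLR) test. We show that both conclusions can fail when each test is given its best bandwidth. The behavior of a loss at the origin defines an index $\gamma$. For generic designs in dimension $p<4s$, the best separation rate of the test over $s$-smooth alternatives is exactly
$$\max\{n^{-2s/(4s+p)},\,n^{-\gamma s/(s+\gamma p)}\}.$$
The linex loss is then rate optimal if and only if $p\le 2s$, and the asymmetric quadratic loss never is, whereas the GLR test is rate optimal throughout. Under a uniform design, the boundary of the support produces a different exact rate. A linear correction removes the inefficiency for every smooth loss.

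## 1. Introduction

A parametric regression model can be checked by smoothing its residuals and measuring how far the result is from zero. Härdle and Mammen (1993) use a squared distance, and the GLR test of Fan, Zhang and Zhang (2001) uses a ratio of likelihoods. The benchmark for such procedures is the minimax separation rate. For $s$-smooth departures in dimension $p<4s$ and Gaussian errors, it is $n^{-2s/(4s+p)}$ [Ingster (1993), Guerre and Lavergne (2002)].

Hong and Lee (2013) proposed measuring the discrepancy by the loss function of the person who will use the model. That loss may be asymmetric. They proved that every admissible loss gives the same local power, and that this power exceeds that of the GLR test. Chatla (2022) extended the comparison to additive models. These results suggest that a decision maker can test with her own loss at no statistical cost. However, Hong and Lee's theorems require $p<4$ and a bandwidth $h\propto n^{-\omega}$ with $\omega<1/(2p)$. For twice differentiable departures, this excludes the rate-optimal bandwidth once $p\ge3$.

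In this paper, we ask what the choice of loss costs when the bandwidth is chosen as well as possible. A nonquadratic loss generally makes a biased forecast optimal [Granger (1969), Zellner (1986), Christoffersen and Diebold (1997)]. A departure that resembles this bias therefore *lowers* the test statistic. A large bandwidth makes the bias small, but it smooths away oscillating departures. We solve this tradeoff exactly, with a lower bound that holds for all bandwidth sequences. Above an explicit critical dimension, the loss function test needs polynomially more observations than the GLR test, even to detect departures measured in its own loss.

The closest earlier work on the mechanism is Lee, Song and Whang (2013). They test inequalities with one-sided $L_p$ functionals of kernel estimators, and find a drift that is linear in the departure and can make the test locally biased. Bias and linear drifts are also known for chi-square and related statistics with small cell counts [Haberman (1988), Algeri and Khmaladze (2024)]. To our knowledge, neither the effect for smooth two-sided losses nor the resulting separation rates have been obtained before. We work with independent observations and a null model that is linear in its parameters. This is narrower than Hong and Lee's time series setting, but we allow every dimension and every $\omega<1/p$.

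Section 2 describes the tests, and Section 3 defines the index of a loss. Section 4 gives size and local power. Section 5 gives the separation rates and the correction. Section 6 revisits Hong and Lee's simulations, and Section 7 concludes. Proofs are in the Appendix.

## 2. Loss function and generalized likelihood ratio tests

We observe
$$Y_t=\theta'\phi(X_t)+\delta(X_t)+\varepsilon_t,\qquad t=1,\dots,n,$$
where $X_t$ has density $f$ on $\mathbb G=[0,1]^p$, the vector function $\phi$ is known, and $E[\delta(X_t)\phi(X_t)]=0$. The null hypothesis is $\mathbb H_0:\delta=0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(f)$.

Let $\hat\varepsilon_t$ be the least squares residuals and let $\mathbf K(u)=\prod_{i=1}^pK(u_i)$. The Nadaraya–Watson smooth of the residuals is
$$\hat m_t=\sum_jw_{tj}\hat\varepsilon_j,\qquad w_{tj}=\frac{\mathbf K((X_j-X_t)/h)}{\sum_i\mathbf K((X_i-X_t)/h)}.$$
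Put $\mathrm{SSR}_0=\sum\hat\varepsilon_t^2$, $\mathrm{SSR}_1=\sum(\hat\varepsilon_t-\hat m_t)^2$ and $\hat\sigma_n^2=\mathrm{SSR}_1/n$. For a loss $d$, the loss function statistic and the GLR statistic are
$$q_n=\frac{\hat Q_n}{\hat\sigma_n^2}\quad\text{with }\hat Q_n=\sum_td(\hat m_t),\qquad\quad\lambda_n=\frac n2\ln\frac{\mathrm{SSR}_0}{\mathrm{SSR}_1}.$$

Both are calibrated by the bootstrap. We keep the design, draw errors from the empirical law $\hat F$ of the $\hat\varepsilon_t$, and recompute the statistic. (Hong and Lee resample the nonparametric residuals instead.) A test rejects when its statistic exceeds the upper $\alpha$ quantile of its bootstrap law. For $q_n$ this quantile is denoted by $\hat c_n$.

The rejection probabilities do not depend on $\theta$. We denote them by $\pi_n(\delta)$ for the loss function test and $\pi_n^\lambda(\delta)$ for the GLR test.

## 3. The index of a loss function

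We consider losses $d:\mathbb R\to[0,\infty)$ that are nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, with $d(0)=d'(0)=0$. For some $\bar z>0$, the restrictions of $d$ to $[-\bar z,0]$ and $[0,\bar z]$ must be $C^\infty$ with positive second derivative. Put $D=[d''(0+)+d''(0-)]/4$.

Such a loss is *smooth* if it is $C^\infty$ on $[-\bar z,\bar z]$. All three of Hong and Lee's examples are smooth: the quadratic loss, the truncated quadratic loss, and the linex loss
$$d(z)=\kappa^{-2}(e^{\kappa z}-1-\kappa z),\qquad\kappa\ne0.$$
The loss is *two-piece* if $d''(0+)\ne d''(0-)$. The main example is the asymmetric quadratic loss of Newey and Powell (1987), which lies just outside Hong and Lee's class.

Let $N=nh^p$, and let $\xi_t=\sum_jw_{tj}\varepsilon_j$ be the noise in $\hat m_t$. Write $E_X$ for expectation given the design. A small shift $v$ changes $E_Xd(\xi_t)$ by about $\beta_tv+Dv^2$, where
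$$\beta_t=E_X[d'(\xi_t)\mathbf 1(|\xi_t|\le\bar z)].\tag{3.1}$$
The condition $d'(0)=0$ does not make $\beta_t$ vanish. Lemma A.2 shows that, away from the boundary,
$$\beta_t=[B+o(1)]\,[Nf(X_t)]^{-\gamma}.$$
With $k_r=\int\mathbf K^r$, the *index* $\gamma$ and the constant $B$ are defined as follows.

For a two-piece loss,
$$\gamma=\tfrac12,\qquad B=[d''(0+)-d''(0-)]\,\sigma\sqrt{k_2/(2\pi)}.\tag{3.2}$$

For a smooth loss, let $k\ge3$ be the smallest integer with $d^{(k)}(0)\neq0$. Then $\gamma=\lfloor k/2\rfloor$ and
$$B=\frac{d^{(2\gamma+1)}(0)}{\gamma!}\Big(\frac{\sigma^2k_2}2\Big)^{\gamma}+\frac{d^{(2\gamma)}(0)\,k_3E\varepsilon_t^3}{6(\gamma-2)!}\Big(\frac{\sigma^2k_2}2\Big)^{\gamma-2},\tag{3.3}$$
where the second term is omitted if $\gamma=1$. If no such $k$ exists, or if $d$ and the error law are both symmetric, we set $\gamma=\infty$ and read $N^{-\gamma}$ as $0$.

The linex loss has $\gamma=1$ and $B=\kappa\sigma^2k_2/2$. The symmetric loss $\ln\cosh z$ has $\gamma=2$ and $B\ne0$ when $E\varepsilon_t^3\ne0$. The quadratic and truncated quadratic losses have $\gamma=\infty$.

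Finally, define
$$\delta_d=-Bf^{-\gamma}/(2D),$$
with $\delta_d=0$ if $\gamma=\infty$. To first order, $N^{-\gamma}\delta_d(X_t)$ is the shift that minimizes the expected loss. For the linex loss it is $-\kappa/2$ times the variance of $\xi_t$, the familiar optimal forecast bias.

## 4. Asymptotic size and local power

Fix $s,L>0$. The Hölder ball $\mathcal H^s(L)$ consists of functions on $\mathbb G$ whose partial derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, those of the highest order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. The class of departures is
$$\mathcal D=\{\delta\in\mathcal H^s(L):E[\delta(X_t)\phi(X_t)]=0\}.$$

**Assumption A.1.** The $X_t$ are i.i.d., and $f$ is positive on $\mathbb G$ and Hölder of order $s$. The errors are i.i.d. and independent of the regressors. Their law $F$ has mean zero, variance $\sigma^2>0$ and finite moments of all orders.

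**Assumption A.2.** The components of $\phi$ are linearly independent $C^\infty$ functions on $\mathbb G$, and one of them is constant.

**Assumption A.3.** $K$ is a bounded symmetric probability density that is nonincreasing on $[0,\infty)$ and vanishes outside $[-1,1]$.

**Assumption A.4.** The loss is smooth or two-piece.

**Assumption A.5.** The bandwidth is nonrandom, $h\to0$, and $nh^p\ge n^c$ for some $c>0$ and all large $n$.

Assumption A.3 covers the uniform, Epanechnikov, biweight and triweight kernels. It implies that the Fourier transform of $K$ satisfies $\hat K(y)=O(|y|^{-1})$.

**Theorem 1 (Size).** *Under Assumptions A.1–A.5, $\pi_n(0)\to\alpha$ and $\pi_n^\lambda(0)\to\alpha$.*

Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$ quantile. Put
$$a_n=n^{-1/2}h^{-p/4},\qquad\tau_n=N^{-\gamma}/a_n,$$
$$b(K)=\int(\mathbf K*\mathbf K)^2,\qquad b_\lambda(K)=\int(2\mathbf K-\mathbf K*\mathbf K)^2.$$

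**Theorem 2 (Local power).** *Suppose Assumptions A.1–A.5 hold, and fix a nonzero $\delta\in\mathcal D$.*

*(i) If $\tau_n\to\tau<\infty$, then*
$$\pi_n(a_n\delta)\to\Phi\Big(\frac{\|\delta-\tau\delta_d\|^2-\|\tau\delta_d\|^2}{\sigma^2\sqrt{2b(K)}}-z_\alpha\Big).$$

*(ii) If $\tau_n\to\infty$, then $\pi_n(a_n\delta)$ tends to $0$ when $\langle\delta,\delta_d\rangle>0$ and to $1$ when $\langle\delta,\delta_d\rangle<0$. If $d$ is also smooth, then $\pi_n(N^{-\gamma}\delta)$ tends to $0$ when $\|\delta-\delta_d\|<\|\delta_d\|$ and to $1$ when $\|\delta-\delta_d\|>\|\delta_d\|$.*

*(iii) For every bandwidth sequence,*
$$\pi_n^\lambda(a_n\delta)\to\Phi\Big(\frac{\|\delta\|^2}{\sigma^2\sqrt{2b_\lambda(K)}}-z_\alpha\Big).$$

The loss function test thus behaves like a quadratic test centered at the optimal forecast bias instead of at zero.

For $h\propto n^{-\omega}$ and finite $\gamma$, we have $\tau_n\to0$ exactly when
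$$\omega p<\frac{4\gamma-2}{4\gamma-1}.$$
The threshold is $2/3$ for the linex loss and $0$ for a two-piece loss. Hong and Lee's range $\omega p<1/2$ lies below the threshold of every smooth loss, so Theorem 2 agrees with their findings. Their efficiency gain is the inequality $b(K)<b_\lambda(K)$. Above the threshold, the power tends to zero on a half-space of directions, in all of which the GLR test has limiting power greater than $\alpha$.

## 5. Relative efficiency

One might hope to avoid this failure by enlarging the bandwidth. To see whether that is possible, consider the worst-case power
$$\underline\pi_n(\rho)=\inf\{\pi_n(\delta):\delta\in\mathcal D,\ \|\delta\|\ge\rho\},\qquad\inf\varnothing=1.$$
On $\mathcal D$, the expected loss $E\,d(\delta(X_t))$ lies between two constant multiples of $\|\delta\|^2$. Separation in $\|\cdot\|$ is therefore equivalent to separation in the decision maker's own loss.

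We call $\rho_n$ the *best separation rate* of the test if both of the following hold.

(a) With $h=\rho_n^{1/s}$, we have $\underline\pi_n(C_n\rho_n)\to1$ whenever $C_n\to\infty$.

(b) For every $\alpha'>\alpha$ there is $c>0$ such that $\limsup_n\underline\pi_n(c\rho_n)\le\alpha'$ for **every** bandwidth sequence satisfying Assumption A.5.

**Theorem 3 (Best separation rate).** *Suppose Assumptions A.1–A.4 hold and $p<4s$. If $\gamma<\infty$, suppose also that $B\ne0$ and that $f^{-\gamma}$ is not in the linear span of $\phi$. Put*
$$p^*=(4-2/\gamma)s.$$

*(i) If $p\le p^*$, the best separation rate is $n^{-2s/(4s+p)}$.*

*(ii) If $p>p^*$ and $\hat K(y)=O(|y|^{-\gamma})$, the best separation rate is the slower rate $n^{-\gamma s/(s+\gamma p)}$. In this case (b) holds even with $\alpha'=\alpha$, and $\underline\pi_n(c\rho_n)\to0$ for $h=\rho_n^{1/s}$ and small $c$.*

The condition on $\hat K$ is automatic for $\gamma\le1$, and the Epanechnikov kernel satisfies it for $\gamma=2$. In linearity testing, the condition on the design says only that $f^{-\gamma}$ is not affine. The theorem is not an effect of the bootstrap: it remains true if $\hat c_n$ is replaced by the exact conditional null quantile of $q_n$.

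**Table 1.** Exponent $e$ of the best separation rate $n^{-e}$ for $s=2$. Bold entries are worse than the minimax exponent.

| Loss | $\gamma$ | $p=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $7$ |
|---|---|---|---|---|---|---|---|---|
| Quadratic or truncated quadratic | $\infty$ | 4/9 | 2/5 | 4/11 | 1/3 | 4/13 | 2/7 | 4/15 |
| $\ln\cosh$, skewed errors | 2 | 4/9 | 2/5 | 4/11 | 1/3 | 4/13 | 2/7 | **1/4** |
| Linex | 1 | 4/9 | 2/5 | 4/11 | 1/3 | **2/7** | **1/4** | **2/9** |
| Asymmetric quadratic | 1/2 | **2/5** | **1/3** | **2/7** | **1/4** | **2/9** | **1/5** | **2/11** |

For a two-piece loss the rate is $n^{-s/(2s+p)}$, which is the rate for estimating $\delta$. The usual advantage of testing over estimation is then lost entirely, even with one regressor.

Theorem 3 excludes the uniform design, because $\delta_d$ is then constant and is absorbed by the intercept. But the smoother is noisier near the boundary of $\mathbb G$, and a departure concentrated there can still lower the statistic.

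**Theorem 4 (Uniform design).** *Suppose Assumptions A.1–A.4 hold with $f\equiv1$, $s\ge1$, $p<4s$ and $\gamma\in\{1/2,1\}$. Put $s'=(2s^2-1)/(2s+1)$. The best separation rate is*
$$\max\{n^{-2s/(4s+p)},\ n^{-\gamma s/(s'+\gamma p)}\}.$$
*It equals the minimax rate if and only if $p\le4s-2s'/\gamma$.*

For $s=2$ and a uniform design, the linex loss is suboptimal for $p=6,7$, and the asymmetric quadratic loss for $3\le p\le7$.

For smooth losses, the slopes $\beta_t$ are the only obstruction. Let $\hat\beta_t$ be (3.1) computed with errors drawn from $\hat F$. The *corrected test* rejects when
$$\hat\sigma_n^{-2}\sum_t\,[d(\hat m_t)-\hat\beta_t\hat m_t]>\hat c_n,$$
with the same critical value as before.

**Theorem 5 (GLR and corrected tests).** *Suppose Assumptions A.1–A.3 hold.*

*(i) If $p<4s$, the GLR test has property (a) with $\rho_n=n^{-2s/(4s+p)}$.*

*(ii) The same is true of the corrected test for every smooth loss. Moreover, for every $p$ and every bandwidth satisfying Assumption A.5, the corrected test has asymptotic size $\alpha$ and the local power of Theorem 2(i) with $\tau=0$.*

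To detect all departures of size $\rho$, the GLR test needs at most a constant times $\rho^{-2-p/(2s)}$ observations. In the setting of Theorem 3(ii), the best-tuned uncorrected test needs order $\rho^{-1/\gamma-p/s}$. Its worst-case efficiency relative to the GLR test is therefore $O(\rho^{(p-p^*)/(2s)})$, which tends to zero.

## 6. Monte Carlo evidence revisited

We report no new simulations, but Hong and Lee's tables provide a check on the sign of the effect. For the linex loss, the additional term in the noncentrality of Theorem 2(i) is
$$\frac{\tau\kappa k_2}{\sqrt{2b(K)}}\int\delta(x)\,dx.\tag{6.1}$$
Suppose the design density is symmetric and decreasing in $|x|$, and $\delta$ is even and increasing in $|x|$. Then $\int\delta f=0$ forces $\int\delta\,dx>0$, so power should rise with $\kappa$. If $\delta$ decreases in $|x|$, power should fall.

After the linear part is removed, each of Hong and Lee's alternatives has one of these two shapes.

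**Table 2.** Rejection rates (%) of $q_n$ and the GLR test at the 10% level with $n=100$, from Tables 4–6 of Hong and Lee (2013). Here $\theta$ is their nonlinearity parameter.

| Alternative | Predicted effect of $\kappa$ | $\kappa=0$ | $0.2$ | $0.5$ | $1$ | GLR |
|---|---|---|---|---|---|---|
| Quadratic, $\theta=0.2$ | increase | 53.2 | 55.8 | 58.0 | 60.8 | 45.2 |
| Threshold, $\theta=-0.5$ | increase | 28.0 | 29.4 | 30.4 | 31.2 | 24.2 |
| Threshold, $\theta=0.5$ | decrease | 25.0 | 24.0 | 21.4 | 19.2 | 21.0 |
| Smooth transition, $\theta=-0.5$ | increase | 22.6 | 23.8 | 25.0 | 26.2 | 20.8 |
| Smooth transition, $\theta=0.5$ | decrease | 20.6 | 19.4 | 18.4 | 14.6 | 16.6 |

Hong and Lee noticed these trends, which their first-order theory does not predict. The signs agree with (6.1), and in two rows the linex test falls below the GLR test. This comparison is only informal, since their regressor is serially dependent and their bandwidth has $\tau_n\to0$.

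## 7. Conclusion

Testing a model with one's own loss costs nothing in rate up to a critical dimension, and costs a power of the sample size above it. The critical dimension and the exact rate are determined by the forecast bias that the loss induces. For smooth losses, subtracting one estimated linear term restores both the minimax rate and Hong and Lee's Pitman gain over the GLR test. Our lower bounds concern tests with one nonrandom bandwidth. They do not cover tests that combine several bandwidths, such as that of Horowitz and Spokoiny (2001).

## Mathematical appendix

Positive constants $c,C$ do not depend on $n$, on the departure or on the bandwidth sequence. Inequalities are asserted for large $n$. Put $M=h^{-p}=n/N$, so that $na_n^2=M^{1/2}$. Distances in $\mathbb G$ are in the maximum norm, and $|\cdot|$ is the Euclidean norm on $\mathbb R^n$.

Let $W=(w_{tj})$ and $H=W+W'-W'W$. Let $Z$ have rows $\phi(X_t)'$, and let $P$ be the projection onto its columns. For a sequence $\delta_n\in\mathcal D$, put $\boldsymbol\delta=(\delta_n(X_t))_t$. Then
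$$\hat m=\xi+v-u,\qquad\xi=W\varepsilon,\quad v=W\boldsymbol\delta,\quad u=WZ(\hat\theta-\theta)=WP(\varepsilon+\boldsymbol\delta).$$
Since $\delta_n$ is orthogonal to $\phi$, second moment calculations give
$$|\boldsymbol\delta|^2=O_p(n\|\delta_n\|^2),\qquad|P\boldsymbol\delta|=O_p(\|\delta_n\|),\qquad\hat\theta-\theta=O_p(n^{-1/2}).\tag{A.1}$$

Partition $\mathbb G$ into $\lceil h^{-1}\ln n\rceil^p$ congruent cubes. Let $\mathcal E_n$ be the event that the number of design points in each cube is within a factor $1\pm1/\ln n$ of its mean. By Chernoff's bound and Assumption A.5, $\Pr(\mathcal E_n^c)=O(n^{-j})$ for every $j$, even conditionally on $X_1$. We work on $\mathcal E_n$ unless stated otherwise.

Call $\delta_n$ *local* if $\|\delta_n\|\to0$. Since $\mathcal D$ is compact in the uniform norm, this implies $\sup|\delta_n|\to0$. Lemma A.1(i) and Rosenthal's inequality give
$$E_X|\xi_t|^r\le C_rN^{-r/2}\qquad\text{for all }r\ge1.\tag{A.2}$$
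Hence $\max_t|\hat m_t|=o_p(1)$ for local sequences, and likewise in the bootstrap.

For local sequences we may therefore alter $d$ outside $[-\bar z,\bar z]$. We do so by continuing $d''$ with its values at $\pm\bar z$. Then $c\le d''\le C$, and $d''$ is Lipschitz if $d$ is smooth. We also drop the indicator in (3.1). By (A.2), this changes $\beta_t$ and $\hat\beta_t$ by less than any power of $1/n$.

**Proof of Theorem 1.** Apply Propositions A.1 and A.2 below with $\delta_n=0$. ∎

**Proof of Theorem 2.** Let $\delta_n=y_n\delta$ with $y_n\to0$. By uniform continuity, $v_t=y_n[\delta(X_t)+o(1)]$ uniformly in $t$. Lemma A.2 then gives
$$|v|^2=ny_n^2[\|\delta\|^2+o(1)],\qquad\beta'v=-2Dny_nN^{-\gamma}[\langle\delta,\delta_d\rangle+o(1)]+O(1).$$
Also $M\|\delta_n\|^2=o(ny_n^2)$. Parts (i) and (ii) follow from Proposition A.1 with $y_n=a_n$ and $y_n=N^{-\gamma}$. In (i) the loss is necessarily smooth, because $\tau_n=h^{-p/4}$ for a two-piece loss. Part (iii) follows from Proposition A.2 and the identity
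$$\boldsymbol\delta'H\boldsymbol\delta=|\boldsymbol\delta|^2-|\boldsymbol\delta-v|^2.\tag{A.3}$$
∎

**Proposition A.1.** *Let $\delta_n$ be local. With probability tending to one, the loss function test rejects if and only if*
$$T_n+\beta'v+J_n>z_\alpha(MV_n)^{1/2}+R_n,$$
*where*
$$R_n=o_p(M^{1/2}+|v|^2)+O_p(M\|\delta_n\|^2).$$
*Here $c\le V_n\le C$, $T_n/(MV_n)^{1/2}\to_dN(0,1)$ and $c|v|^2\le J_n\le C|v|^2$. If $d$ is smooth, then $V_n\to2D^2\sigma^4b(K)$ and $J_n=[D+o(1)]|v|^2$.*

**Proposition A.2.** *Let $\delta_n$ be local. With probability tending to one, the GLR test rejects if and only if*
$$T_n^\lambda+\boldsymbol\delta'H\boldsymbol\delta>z_\alpha\sigma^2[2Mb_\lambda(K)]^{1/2}+o_p(M^{1/2}+n\|\delta_n\|^2),$$
*where $T_n^\lambda/M^{1/2}\to_dN(0,2\sigma^4b_\lambda(K))$.*

The propositions rest on four lemmas. Put $\mathbb G_x=(\mathbb G-x)/h$ and
$$k_r(x)=\int_{\mathbb G_x}\mathbf K^r\Big/\Big(\int_{\mathbb G_x}\mathbf K\Big)^r.$$
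This equals $k_r$ when $x$ is at distance at least $h$ from the boundary. Let $B(x)$ be (3.2) or (3.3) with $k_r(x)$ in place of $k_r$.

**Lemma A.1.** *(i) We have $0\le w_{tj}\le C/N$, and $w_{tj}=0$ unless $X_j$ is within $h$ of $X_t$. The column sums and the operator norm of $W$ are at most $C$.*

*(ii) Uniformly in $t$, $\ S_{rt}:=\sum_jw_{tj}^r=[Nf(X_t)]^{1-r}[k_r(X_t)+o(1)]$.*

*(iii) $\operatorname{tr}[(W'W)^2]/M\to b(K)$ and $\operatorname{tr}(H^2)/M\to b_\lambda(K)$.*

**Lemma A.2.** *If $\gamma<\infty$, then $\beta_t=[Nf(X_t)]^{-\gamma}[B(X_t)+o(1)]$ uniformly in $t$. If $\gamma=\infty$, then $\max_t|\beta_t|=O(n^{-1})$.*

**Lemma A.3.** *Let $\delta_n$ be local. Let the errors have mean-zero laws $F_n$ whose moments converge to those of $F$, and put $m_n(F_n)=\sum_tE_Xd(\xi_t)$. Then $m_n(F_n)=O(M)$ and*
$$\hat Q_n=m_n(F_n)+T_n+\beta'v+J_n+o_p(M^{1/2}+|v|^2).$$
*Here $T_n$, $J_n$ and $V_n$ have the properties stated in Proposition A.1, and $V_n$ does not depend on $F_n$. If $\delta_n=0$, all this holds conditionally along any sequence of designs in $\mathcal E_n$.*

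**Lemma A.4.** *Let $\delta_n$ be local and put $\Delta_n=n^{-1/2}+\|\delta_n\|^2$. Then $\operatorname{var}(\hat F)=\sigma^2+O_p(\Delta_n)$. If $g'$ is Lipschitz, replacing $F$ by $\hat F$ changes $E_Xg(\xi_t)$ by $O_p(\Delta_n/N)$, uniformly in $t$.*

**Proof of Lemma A.1.** On $\mathcal E_n$, every cube in $\mathbb G$ with side between $h/2$ and $8h$ contains between $cN$ and $CN$ design points. Let $G$ be a product of a bounded number of translates of $\mathbf K$ and $\mathbf K*\mathbf K$. It is a product of functions of bounded variation of the coordinates. Riemann sum approximation therefore gives, uniformly in $x$ and in bounded translations,
$$N^{-1}\sum_jG((X_j-x)/h)=f(x)\int_{\mathbb G_x}G+o(1).$$
Since $\int_{\mathbb G_x}\mathbf K\ge2^{-p}$, we obtain (ii) and the bounds on the entries and column sums. The rows sum to one, so Schur's test bounds the operator norm.

If $X_i$ is farther than $4h$ from the boundary, the same approximation gives
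$$(W'W)_{ij}=[Nf(X_i)]^{-1}\big[(\mathbf K*\mathbf K)((X_j-X_i)/h)+o(1)\big]$$
for $X_j$ within $2h$ of $X_i$. The other entries of the row vanish. The squared norm of the row is thus $[Nf(X_i)]^{-1}[b(K)+o(1)]$. The remaining rows contribute $O(hM)$ in total, and $n^{-1}\sum1/f(X_i)\to1$. This proves the first limit in (iii). The second follows in the same way with $2\mathbf K-\mathbf K*\mathbf K$. ∎

**Proof of Lemma A.2.** For a two-piece loss,
$$d'(z)=d''(0+)z_+-d''(0-)z_-+O(z^2).$$
Lyapunov's theorem and (A.2) give $E_X(\xi_t)_\pm=\sigma[S_{2t}/(2\pi)]^{1/2}+o(N^{-1/2})$ uniformly in $t$. This yields (3.2).

For a smooth loss with $\gamma<\infty$,
$$d'(z)=2Dz+\sum_{m=k-1}^{2\gamma}\frac{d^{(m+1)}(0)}{m!}z^m+O(|z|^{2\gamma+1}),$$
where $k-1$ is $2\gamma-1$ or $2\gamma$. By (A.2), the remainder has mean $o(N^{-\gamma})$.

The $r$th cumulant of $\xi_t$ is $S_{rt}=O(N^{1-r})$ times that of $F$. In the expansion of $E_X\xi_t^m$ in cumulants, partitions with a singleton vanish, and a partition with $l$ blocks contributes $O(N^{l-m})$. For $m=2\gamma$ the leading partitions are the pairings. For $m=2\gamma-1$ they consist of one triple and $\gamma-2$ pairs. Up to $O(N^{-\gamma-1})$, therefore,
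$$\frac{E_X\xi_t^{2\gamma}}{(2\gamma)!}=\frac{(\sigma^2S_{2t}/2)^\gamma}{\gamma!},\qquad\frac{E_X\xi_t^{2\gamma-1}}{(2\gamma-1)!}=\frac{S_{3t}E\varepsilon_t^3\,(\sigma^2S_{2t}/2)^{\gamma-2}}{6(\gamma-2)!},$$
the second formula being needed only for $\gamma\ge2$. Lemma A.1(ii) now gives (3.3).

If $\gamma=\infty$, either $\beta_t=0$ by symmetry, or $d'(z)=2Dz+O(|z|^r)$ for every $r$. In the latter case use (A.2) and Assumption A.5. ∎

**Proof of Lemma A.3.** The bound (A.2) holds uniformly in $F_n$. Hence $m_n(F_n)=O(M)$ and $\max|\beta_t|\le CN^{-1/2}$. Given the design, $\xi_t$ and $\xi_j$ are independent unless $X_j$ is within $2h$ of $X_t$. For any functions $g_t$, it follows that
$$\operatorname{var}_X\sum_tg_t(\xi_t)\le CN\sum_t\operatorname{var}_Xg_t(\xi_t).\tag{A.4}$$

*Step 1: Parameter estimation.* Since $d'$ is Lipschitz and $|u|=O_p(1)$,
$$\hat Q_n=\sum_td(\xi_t+v_t)-\sum_td'(\xi_t)u_t+O_p(1+|v|).$$
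The rows $(WZ)_t$ are bounded, so (A.4) gives $\sum_t[d'(\xi_t)-\beta_t](WZ)_t=O_p(n^{1/2})$. Using (A.1) and $|\beta|\le CM^{1/2}$, we get
$$\sum_td'(\xi_t)u_t=\beta'u+O_p(1)=\tilde\beta'\varepsilon+o_p(M^{1/2}),\qquad\tilde\beta=PW'\beta.$$
The entries of $P$ are $O(1/n)$, so $\max|\tilde\beta_t|\le C\max|\beta_t|$.

*Step 2: The drift.* The function $z\mapsto d(z+v_t)-d(z)$ has Lipschitz constant $C|v_t|$. By (A.4), the sum $\sum_t[d(\xi_t+v_t)-d(\xi_t)]$ has conditional variance at most $C|v|^2$. Its conditional mean is $\beta'v+J_n$, where
$$J_n=\sum_tv_t^2\int_0^1(1-y)E_Xd''(\xi_t+yv_t)\,dy.$$
The claims about $J_n$ follow from the properties of $d''$ and $\max|v_t|\to0$. Since $1+|v|=o(M^{1/2}+|v|^2)$, the expansion holds with
$$T_n=\sum_t[d(\xi_t)-E_Xd(\xi_t)-\tilde\beta_t\varepsilon_t].$$

*Step 3: The variance.* Partition $\mathbb G$ into $\lceil1/h\rceil^p$ congruent cubes $I$, and let $T_I$ be the part of $T_n$ with $X_t\in I$. Each cube has $O(N)$ points, so Minkowski's and Rosenthal's inequalities give $E_X|T_I|^3\le C$. The variable $T_I$ involves only errors at points within $h$ of $I$. The $T_I$ therefore have a dependency graph of bounded degree.

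Define $T_n^\circ$, $T_I^\circ$ and $\beta^\circ$ in the same way, but with $N(0,\sigma^2)$ errors and the loss
$$d_0(z)=\tfrac12d''(0+)z_+^2+\tfrac12d''(0-)z_-^2.$$
Put $V_n=\operatorname{var}_X(T_n^\circ)/M$, which is at most $C$. Now $T_n^\circ$ is $D(|\xi|^2-E_X|\xi|^2)$ plus an odd function of $\varepsilon$, and the odd part is zero for a smooth loss. The two parts are uncorrelated. Hence
$$V_n\ge2D^2\sigma^4\operatorname{tr}[(W'W)^2]/M,$$
with equality for a smooth loss. Lemma A.1(iii) gives the stated properties of $V_n$.

Each of $N^{1/2}\xi_t$ and $L_I=\sum_{X_t\in I}\tilde\beta_t\varepsilon_t$ is a linear form in the errors with $O(N)$ coefficients of size $O(N^{-1/2})$. Any pair of such forms has bounded moments. By Lyapunov's theorem, it is asymptotically normal along every subsequence on which its covariance matrix converges. Moreover, $Nd(z/\sqrt N)\to d_0(z)$ and $\sqrt Nd'(z/\sqrt N)\to d_0'(z)$ locally uniformly, with bounds $Cz^2$ and $C|z|$.

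It follows that $\sqrt N\max|\beta_t-\beta_t^\circ|\to0$. It also follows that all covariances among the variables $Nd(\xi_t)$ and $L_I$ differ from their Gaussian counterparts by $o(1)$, uniformly in the indices. Up to a constant, $T_I$ is a linear combination of these variables whose coefficients have bounded absolute sum. Thus
$$\operatorname{cov}_X(T_I,T_{I'})=\operatorname{cov}_X(T_I^\circ,T_{I'}^\circ)+o(1)$$
uniformly. Summing over the $O(M)$ dependent pairs gives $\operatorname{var}_XT_n=M[V_n+o(1)]$.

*Step 4: Normality.* We use Theorem 2.7 of Chen and Shao (2004). Suppose $m$ centered variables $U_i$ have a dependency graph of bounded degree and their sum has variance one. Then the Kolmogorov distance of the sum from $N(0,1)$ is at most $Cm\max_iE|U_i|^3$. For the standardized $T_I$ this bound is $O(M^{-1/2})$. ∎

**Proof of Lemma A.4.** We use the metric of Zolotarev (1976),
$$\zeta=\sup\Big\{\Big|\int g\,d\hat F-\int g\,dF\Big|:g'\text{ is 1-Lipschitz}\Big\}.$$
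Replace the errors in $\xi_t$ one at a time. The $j$th replacement changes $E_Xg(\xi_t)$ by at most $\operatorname{Lip}(g')w_{tj}^2\zeta$. Since $S_{2t}\le C/N$, both claims follow once we show $\zeta=O_p(\Delta_n)$.

Both laws have mean zero, so we may assume $g(0)=g'(0)=0$. Then $|g'(e)|\le|e|$. By (A.1), uniformly in $g$,
$$\int g\,d\hat F=n^{-1}\sum_t[g(\varepsilon_t)+g'(\varepsilon_t)\delta_n(X_t)]+O_p(\Delta_n).$$
Let $r(e,y)=(e-y)_+$ for $y>0$ and $r(e,y)=(y-e)_+$ for $y<0$. The $t$th summand equals $\int g''(y)U_t(y)\,dy$, where
$$U_t(y)=r(\varepsilon_t,y)+\delta_n(X_t)\,\partial_er(\varepsilon_t,y).$$
These variables are i.i.d. in $t$, and $EU_t(y)^2\le C(1+|y|)^{-4}$. Their mean is $Er(\varepsilon_t,y)$, because $E\delta_n(X_t)=0$. Therefore
$$\zeta\le\int\Big|n^{-1}\sum_tU_t(y)-EU_1(y)\Big|\,dy+O_p(\Delta_n),$$
and the integral has expectation $O(n^{-1/2})$. ∎

**Proof of Proposition A.1.** Let $r_n=1-\operatorname{tr}(H)/n$. Since $\operatorname{tr}H=O(M)$, we have $r_n\to1$. The matrix $H$ has bounded norm, and $\mathrm{SSR}_1=|\hat\varepsilon|^2-\hat\varepsilon'H\hat\varepsilon$. By (A.1) and Chebyshev's inequality,
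$$\hat\sigma_n^2=r_n\sigma^2+O_p(\Delta_n).$$
In the same way, its bootstrap version is $r_n\operatorname{var}(\hat F)+O_p(n^{-1/2})$.

All moments of $\hat F$ converge in probability to those of $F$. Every subsequence thus has a further subsequence along which they converge almost surely. Along it, Lemma A.3 applies to the bootstrap sample with zero departure. Since $Mn^{-1/2}=o(M^{1/2})$, we obtain
$$r_n\operatorname{var}(\hat F)\,\hat c_n=m_n(\hat F)+z_\alpha(MV_n)^{1/2}+o_p(M^{1/2}).$$
By Lemma A.4, $m_n(\hat F)=m_n(F)+O_p(M\Delta_n)$ and $\operatorname{var}(\hat F)=\sigma^2+O_p(\Delta_n)$. Hence
$$\hat\sigma_n^2\hat c_n=m_n(F)+z_\alpha(MV_n)^{1/2}+o_p(M^{1/2})+O_p(M\|\delta_n\|^2).$$
The test rejects when $\hat Q_n>\hat\sigma_n^2\hat c_n$, so Lemma A.3 completes the proof. The same argument with $F$ in place of $\hat F$ covers the exact conditional null quantile. ∎

**Proof of Proposition A.2.** The statistic $\lambda_n$ is a fixed increasing function of $\hat\varepsilon'H\hat\varepsilon/\hat\sigma_n^2$. By (A.1) and $Z'H\varepsilon=O_p(n^{1/2})$,
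$$\hat\varepsilon'H\hat\varepsilon=\sigma^2\operatorname{tr}H+T_n^\lambda+\boldsymbol\delta'H\boldsymbol\delta+O_p(1+|\boldsymbol\delta|),\qquad T_n^\lambda=\varepsilon'H\varepsilon-\sigma^2\operatorname{tr}H.$$
The conditional variance of $T_n^\lambda$ is
$$2\sigma^4\operatorname{tr}(H^2)+O\Big(\sum_tH_{tt}^2\Big)=M[2\sigma^4b_\lambda(K)+o(1)].$$

Group $\varepsilon'H\varepsilon=\sum_t(2\varepsilon_t\xi_t-\xi_t^2)$ by the cubes $I$. Each group is a quadratic form in $O(N)$ errors with coefficients $O(1/N)$. For errors with bounded eighth moments, the fourth central moment of a quadratic form is at most a constant times the fourth power of its Frobenius norm [Whittle (1960)]. The centered groups therefore have bounded fourth moments, and Step 4 above gives asymptotic normality.

These arguments also hold for the laws $F_n$ of Lemma A.3. The critical value is then handled as in Proposition A.1, with $\operatorname{var}(F_n)\operatorname{tr}H$ in place of $m_n(F_n)$. ∎

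The remaining theorems need two more lemmas. The first says that the smoother retains departures much larger than $h^s$. Guerre and Lavergne (2002) similarly obtain optimal rates for all $s$ from a low-order smoother. The second constructs departures that the smoother suppresses.

**Lemma A.5.** *There is $C_0$ such that every $\delta_n\in\mathcal D$ with $\|\delta_n\|\ge C_0h^s$ satisfies $|\boldsymbol\delta|^2\ge cn\|\delta_n\|^2$ and $|\boldsymbol\delta-v|\le|\boldsymbol\delta|/2$.*

**Lemma A.6.** *Let $p<4s$, let $\rho_n$ be a negative power of $n$, and put $h_*=\rho_n^{1/s}$. Suppose that, for some $\gamma_0>0$,*
$$\hat K(y)=O(|y|^{-\gamma_0})\qquad\text{and}\qquad e_n\ge\rho_n\min\{1,(h_*/h)^{\gamma_0p}\}.$$
*Then $M\rho_n^2=o(M^{1/2}+ne_n^2)$. For each $\vartheta\in(0,1)$ there are functions $\delta_{1n}$ with $2\delta_{1n}\in\mathcal D$ and $c\vartheta\rho_n\le\|\delta_{1n}\|\le C\vartheta\rho_n$, whose smooths $v_1=W\boldsymbol\delta_1$ satisfy*
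$$|v_1|^2\le C\vartheta^2ne_n^2+U_n,\qquad U_n\ge0,\quad EU_n=o(M^{1/2}+ne_n^2).$$
*The constants do not depend on $\vartheta$. On a fixed neighborhood of the boundary, $\delta_{1n}=O(n^{-1})$.*

**Proof of Lemma A.5.** Write $\delta=\delta_n$. Let $\operatorname{osc}(x)$ be the supremum of $|\delta(y)-\delta(x)|$ over $y\in\mathbb G$ within $2h$ of $x$. Fix $A\ge2$, and let $I_x$ be the set of points of $\mathbb G$ within $Ah$ of $x$. It is a box with sides between $Ah$ and $2Ah$.

On $I_x$, the function $\delta$ differs from its Taylor polynomial at $x$ by at most $C(Ah)^s$. By equivalence of norms on polynomials of bounded degree, the gradient of that polynomial is at most $C/(Ah)$ times its root mean square on $I_x$. Hence
$$\operatorname{osc}(x)^2\le CA^{-2}(Ah)^{-p}\int_{I_x}\delta^2+C(Ah)^{2s}.$$
Integrating gives $\int\operatorname{osc}^2\le CA^{-2}\int\delta^2+C(Ah)^{2s}$, with $C$ independent of $A$.

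Suppose $X_t$ and $x$ lie in the same cube $I$ of the partition in Step 3. Then both $\delta(X_t)$ and $v_t$ are within $\operatorname{osc}(x)$ of $\delta(x)$. Averaging over $x\in I$ and summing over $t$ gives
$$|\boldsymbol\delta-v|^2\le Cn\int\operatorname{osc}^2,\qquad|\boldsymbol\delta|^2\ge cn\int\delta^2-Cn\int\operatorname{osc}^2.$$
Choose $A$ large, and then $C_0$ large. ∎

**Proof of Lemma A.6.** If $h\le h_*$, then $M\rho_n^2\le ne_n^2/N$. If $h>h_*$, then $M\rho_n^2\le M^{1/2}h_*^{2s-p/2}$. This proves the first claim.

Fix a nonzero real $\chi\in C_c^\infty(0,1)$. Put $\nu=(\vartheta\rho_n)^{-1/s}\ge1/h_*$ and
$$\psi(x)=f(x)^{-1}\prod_{i=1}^p\chi(x_i)\cos(\nu x_i).$$
The Hölder norm of $\psi$ is at most $C\nu^s$, and $\|\psi\|$ has a positive limit that does not depend on $\vartheta$. Integration by parts shows that $\langle\psi,\phi\rangle=O(\nu^{-j})$ for every $j$. The projection of $\psi$ on the span of $\phi$ is therefore $O(n^{-1})$, together with its derivatives. Let $\psi^\perp$ be the residual of this projection and put $\delta_{1n}=c\vartheta\rho_n\psi^\perp$, with $c$ small.

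It remains to bound $v_1$. Given $X_t$, the terms with $j\ne t$ in $\sum_j\mathbf K((X_j-X_t)/h)\psi(X_j)$ are i.i.d. with second moment $O(h^p)$. Their mean is a product of $p$ factors. By Fourier inversion of $\chi$, each factor satisfies
$$\Big|\int K\Big(\frac{y-x}h\Big)\chi(y)\cos(\nu y)\,dy\Big|\le Ch\int|\hat\chi(z)|\,|\hat K(h(z+\nu))|\,dz\le Ch\min\{1,(\nu h)^{-\gamma_0}\}.$$
For the last step, split the integral at $|z|=\nu/2$ and use the rapid decay of $\hat\chi$.

On $\mathcal E_n$ the denominators of the weights are at least $cN$. Thus
$$|W\boldsymbol\psi|^2\le Cn\min\{1,(h_*/h)^{2\gamma_0p}\}+U_n',\qquad EU_n'\le CM.$$
Off $\mathcal E_n$ the left side is at most $Cn$, which can be absorbed in $U_n'$. Multiply by $(c\vartheta\rho_n)^2$ and use the first claim. ∎

**Proof of Theorem 3.** Let $\rho_n$ be the asserted rate and $h_*=\rho_n^{1/s}$. Since $p<4s$, the bandwidth $h_*$ satisfies Assumption A.5. At $h=h_*$,
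$$a_n\le\rho_n,\qquad N^{-\gamma}\le\rho_n.\tag{A.5}$$
The first inequality is an equality in case (i), and the second in case (ii).

*Property (a).* Take $h=h_*$ and $\delta_n\in\mathcal D$ with $\|\delta_n\|/\rho_n\to\infty$. By passing to subsequences, we may assume that $\delta_n$ is local or that $\|\delta_n\|$ is bounded away from zero.

In the local case, Lemma A.5 gives $|v|^2\ge cn\|\delta_n\|^2$. By Lemma A.2 and (A.5), $|\beta'v|\le C\sqrt n\rho_n|v|$ and $M^{1/2}\le n\rho_n^2$. So $J_n$ dominates every other term in Proposition A.1, and the power tends to one.

In the other case we use the original loss. By equicontinuity, $|\delta_n|$ is bounded away from zero on a cube of fixed size, and $\max_t|\hat m_t-\delta_n(X_t)|=o_p(1)$. Hence $\hat Q_n/n$ is bounded away from zero in probability, while $\hat\sigma_n^2=O_p(1)$. The moments of $\hat F$ are bounded in probability and its variance is bounded away from zero. Applying (A.2) to the bootstrap gives $\hat c_n=O_p(M)=o_p(n)$. Again the power tends to one.

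*Property (b).* Let $h$ be any sequence satisfying Assumption A.5, and put $\Lambda=nN^{-2\gamma}$. Apply Lemma A.6 as follows.

- In case (i), take $\gamma_0=1$ and $e_n=a_n=\rho_n(h_*/h)^{p/4}$. Then $ne_n^2=M^{1/2}$.
- In case (ii), take $\gamma_0=\gamma$ and $e_n=N^{-\gamma}=\rho_n(h_*/h)^{\gamma p}$. Then $ne_n^2=\Lambda$.

If $\gamma<\infty$, the hypothesis on $f$ and the density of smooth functions give a $C^\infty$ function $\delta_0$, orthogonal to $\phi$, with $B\langle\delta_0,f^{-\gamma}\rangle=1$. Put $\delta_{2n}=-\eta N^{-\gamma}\delta_0$ for a small $\eta>0$. If $\gamma=\infty$, put $\delta_{2n}=0$. By Lemma A.2, the smooth $v_2$ of $\delta_{2n}$ satisfies
$$\beta'v_2=-\eta\Lambda[1+o(1)],\qquad|v_2|^2\le C\eta^2\Lambda,$$
and $|\beta|^2\le C\Lambda+o(1)$.

Let $\delta_n=\pm\delta_{1n}+\delta_{2n}$, with the sign chosen so that $\|\delta_n\|\ge\|\delta_{1n}\|$. This is a local sequence in $\mathcal D$ with $\|\delta_n\|\ge c\vartheta\rho_n$. We have $J_n\le C(|v_1|^2+|v_2|^2)$ and
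$$|\beta'v_1|\le\eta\Lambda/4+C|v_1|^2/\eta+o(1).$$
Fixing $\eta$ small enough, we obtain
$$\beta'v+J_n\le-c\Lambda+C\vartheta^2ne_n^2+o_p(M^{1/2}+\Lambda),\qquad R_n=o_p(M^{1/2}+\Lambda),\tag{A.6}$$
with $c$ and $C$ independent of $\vartheta$.

In case (i), Proposition A.1 now gives $\limsup\pi_n(\delta_n)\le\Phi(C\vartheta^2-z_\alpha)$. This is below $\alpha'$ for small $\vartheta$.

In case (ii), for small $\vartheta$ the first two terms on the right of (A.6) sum to at most $-c\Lambda/2$. Hence $\limsup\pi_n(\delta_n)\le\alpha$. The limit is zero if $\Lambda/M^{1/2}=\tau_n^2\to\infty$, which holds at $h=h_*$ because $p>p^*$. ∎

For Theorem 4 we need a sharper description of $\beta'v$. Let $\partial$ be the set of points within $2h$ of the boundary of $\mathbb G$.

**Lemma A.7.** *Under the conditions of Theorem 4 and Assumption A.5, there are nonrandom functions $g_n$ that vanish off $\partial$ and satisfy*
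$$|g_n|\le CN^{-\gamma},\qquad\operatorname{sign}(B)\int g_n\ge chN^{-\gamma}.$$
*For every local sequence,*
$$\beta'v=n\int g_n\delta_n+o_p(M^{1/2}+E|v|^2).$$

**Proof of Lemma A.7.** Expectations here are over the design. Off $\mathcal E_n$ all quantities are bounded by a power of $n$, so that event is negligible. Define
$$\bar g(x)=E[(W'\beta)_1\mid X_1=x],\qquad\bar\beta(x)=E[\beta_1\mid X_1=x].$$
Then $E\beta'v=n\int\bar g\delta_n$.

Both $(W'\beta)_1$ and $\beta_1$ depend only on the positions, relative to $X_1$, of the design points within $2h$ of $X_1$. So $\bar g$ and $\bar\beta$ are constant off $\partial$. The identity $\sum_j(W'\beta)_j=\sum_t\beta_t$ gives $\int\bar g=\int\bar\beta$. On the unit torus, the corresponding functions take those constant values everywhere, and the same identity holds. The two constants therefore agree. Call their value $\bar\beta_0$, and put $g_n=\bar g-\bar\beta_0$.

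Since $\int\delta_n=0$, we have $E\beta'v=n\int g_n\delta_n$. Lemma A.2 gives $|g_n|\le CN^{-\gamma}$ and
$$\int g_n=\int_\partial(\bar\beta-\bar\beta_0)=BN^{-\gamma}\int_\partial\big[(k_2(x)/k_2)^\gamma-1+o(1)\big]dx.$$
The ratio $k_2(x)/k_2$ is a product over coordinates. A coordinate at distance $yh\le h$ from $\{0,1\}$ contributes
$$\frac{1-\int_y^1K^2\big/\int K^2}{\big(1-\int_y^1K\big)^2}\ \ge\ \frac1{1-\int_y^1K},$$
because monotonicity of $K$ implies $\int_y^1K^2\le\int K^2\cdot\int_y^1K$. The ratio is thus at least one everywhere, and exceeds $1+c$ on a layer of width $ch$. This gives the lower bound on $\operatorname{sign}(B)\int g_n$.

To bound the variance, delete the point $X_i$. For $t\ne i$, the remaining weights in row $t$ are divided by $1-w_{ti}$. Since $d'$ is Lipschitz, $\beta_t$ changes by at most $Cw_{ti}$. Also $v_t$ changes by at most $Cw_{ti}(|\delta_n(X_i)|+|v_t|)$. Hence $\beta'v$ changes by at most
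$$C|v_i|+C\sum_tw_{ti}|v_t|+CN^{-1/2}|\delta_n(X_i)|.$$
By the Efron–Stein inequality, the variance is at most the sum over $i$ of the expected squared changes. With Lemma A.1(i), this gives
$$\operatorname{var}(\beta'v)\le C(E|v|^2+M\|\delta_n\|^2+1).$$
The square root of the right side is $o(M^{1/2}+E|v|^2)$. ∎

**Proof of Theorem 4.** Let $\rho_n$ be the asserted rate and $h_*=\rho_n^{1/s}$.

*Property (a).* Let $g$ lie in a Hölder ball of order $s$ on $[0,1]$. The polynomial argument of Lemma A.5 gives $\sup|g|\le C(l^{-1/2}\|g\|_2+l^s)$ for all $l\in(0,1]$. Optimizing over $l$ gives $\sup|g|\le C\|g\|_2^{2s/(2s+1)}$. Apply this on lines perpendicular to each face of $\mathbb G$ and use Jensen's inequality. We obtain
$$\int_\partial|\delta_n|\le Ch\|\delta_n\|^{2s/(2s+1)}.$$

At $h=h_*$ we have $a_n\le\rho_n$ and $hN^{-\gamma}\le h^{1+s'}=\rho_n^{(2s+2)/(2s+1)}$. Therefore
$$n\Big|\int g_n\delta_n\Big|\le Cn\|\delta_n\|^2\big(\rho_n/\|\delta_n\|\big)^{(2s+2)/(2s+1)}.$$
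Also $E|v|^2\le Cn\|\delta_n\|^2+o(1)$. By Lemma A.7, $\beta'v=o_p(n\|\delta_n\|^2)$ for local sequences with $\|\delta_n\|/\rho_n\to\infty$. The rest of the proof of (a) is as in Theorem 3.

*Property (b).* The functions of Lemma A.6 satisfy $n\int g_n\delta_{1n}=O(1)$. If $p\le4s-2s'/\gamma$, take $\delta_n=\delta_{1n}$ with $\gamma_0=1$ and $e_n=a_n$. Lemma A.7 gives $\beta'v=o_p(M^{1/2})$. So (A.6) holds with $\Lambda=0$, and we conclude as in case (i) of Theorem 3.

Suppose now that $p>4s-2s'/\gamma$. Then $\gamma p>2(s-s')>1$. Put
$$l=\max\{h,(hN^{-\gamma})^{1/(s+1)}\},\qquad y=hN^{-\gamma}/l,\qquad e_n^2=y^2l,\qquad\Lambda=ne_n^2.$$
Then $l\to0$, $y\le l^s$ and
$$e_n=\min\{h^{1/2}N^{-\gamma},\ (hN^{-\gamma})^{(2s+1)/(2s+2)}\}.$$
For fixed $n$, both terms are multiples of powers of $h$ with exponents in $[-p,0]$. At $h=h_*$ we have $N^{-\gamma}=h^{s'}$, and so $e_n=\rho_n$. It follows that $e_n\ge\rho_n\min\{1,(h_*/h)^p\}$ for all $h$. Lemma A.6 thus applies with $\gamma_0=1$.

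Let $\chi_l:\mathbb G\to[0,1]$ be smooth, equal to one within $2l$ of the boundary and zero beyond $3l$, with Hölder norm at most $Cl^{-s}$. Its projection on the span of $\phi$ is $O(l)$, together with its derivatives. Let $\chi_l^\perp$ be the residual, and put
$$\delta_{2n}=-\eta\operatorname{sign}(B)\,y\,\chi_l^\perp.$$
For small $\eta$ we have $2\delta_{2n}\in\mathcal D$. Since $\chi_l=1$ on $\partial$ and $\Lambda=nyhN^{-\gamma}$, Lemma A.7 gives $n\int g_n\delta_{2n}\le-c\eta\Lambda$. Since $l\ge h$, both $n\|\delta_{2n}\|^2$ and $|v_2|^2$ are at most $C\eta^2\Lambda$.

Take $\delta_n=\pm\delta_{1n}+\delta_{2n}$ as before. Then $E|v|^2=O(M^{1/2}+\Lambda)$. For small $\eta$, Lemma A.7 yields (A.6) with $ne_n^2=\Lambda$. We conclude as in case (ii) of Theorem 3. ∎

**Proof of Theorem 5.** (i) Take $h=\rho_n^{1/s}$, so that $M^{1/2}=n\rho_n^2$, and let $\|\delta_n\|/\rho_n\to\infty$. Lemma A.5 and (A.3) give $\boldsymbol\delta'H\boldsymbol\delta\ge cn\|\delta_n\|^2$. For local sequences the claim follows from Proposition A.2. If $\|\delta_n\|$ is bounded away from zero, then $\hat\varepsilon'H\hat\varepsilon=\boldsymbol\delta'H\boldsymbol\delta+o_p(n)$. The critical value for $\hat\varepsilon'H\hat\varepsilon/\hat\sigma_n^2$ is $O_p(M)$, so the power again tends to one.

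(ii) Let $\delta_n$ be local, and write
$$\hat\beta'\hat m=\beta'v+\beta'(\xi-u)+(\hat\beta-\beta)'\hat m.$$
For a smooth loss, $|\beta|\le C\sqrt n/N=o(M^{1/2})$. The second term is $O_p(|\beta|)$, and hence $o_p(M^{1/2})$.

Lemma A.4 with $g=d'$ gives $|\hat\beta-\beta|=O_p(\sqrt n\Delta_n/N)$. Also $|\hat m|=O_p(M^{1/2}+|v|)$ and $M^{1/2}+|v|\le C\sqrt n$. The third term is therefore
$$O_p\big((M^{1/2}+|v|)/N\big)+O_p(M\|\delta_n\|^2).$$

So Proposition A.1 holds for the corrected test with the term $\beta'v$ deleted. The proofs of Theorems 1 and 2(i), and of property (a) for local sequences, now apply as in the case $\gamma=\infty$. If $\|\delta_n\|$ is bounded away from zero, then $\max|\hat\beta_t|=o_p(1)$ and $\hat\beta'\hat m=o_p(n)$. The argument given for that case in Theorem 3 is unchanged. ∎

## References

Algeri, S. and Khmaladze, E. V. (2024). On the statistical analysis of grouped data: When Pearson $\chi^2$ and other divisible statistics are not goodness-of-fit tests. arXiv:2406.09195.

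Chatla, S. B. (2022). Nonparametric inference for additive models estimated via simplified smooth backfitting. arXiv:2209.07079.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* **32** 1985–2028.

Christoffersen, P. F. and Diebold, F. X. (1997). Optimal prediction under asymmetric loss. *Econometric Theory* **13** 808–817.

Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.* **29** 153–193.

Granger, C. W. J. (1969). Prediction with a generalized cost of error function. *Operational Research Quarterly* **20** 199–207.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* **18** 1139–1171.

Haberman, S. J. (1988). A warning on the use of chi-squared statistics with frequency tables with small expected cell counts. *J. Amer. Statist. Assoc.* **83** 555–560.

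Härdle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. *Ann. Statist.* **21** 1926–1947.

Hong, Y. and Lee, Y.-J. (2013). A loss function approach to model specification testing and its relative efficiency. *Ann. Statist.* **41** 1166–1203.

Horowitz, J. L. and Spokoiny, V. G. (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica* **69** 599–631.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Math. Methods Statist.* **2**.

Lee, S., Song, K. and Whang, Y.-J. (2013). Testing functional inequalities. *J. Econometrics* **172** 14–32.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* **55** 819–847.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5** 302–305.

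Zellner, A. (1986). Bayesian estimation and prediction using asymmetric loss functions. *J. Amer. Statist. Assoc.* **81** 446–451.

Zolotarev, V. M. (1976). Approximation of distributions of sums of independent random variables with values in infinite-dimensional spaces. *Theory Probab. Appl.* **21** 721–737.
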